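# How Many Hilbert Modes Does SFO Need? Sharp Laws for a Fixed One-Dimensional Stencil

Claude

*Autonomous unpublished manuscript*

## Abstract

The Spectral Filtering Operator (SFO) builds convolution kernels from the $L$ leading eigenvectors of the $n\times n$ Hilbert matrix. Its guarantee is that $\tilde O(\log(1/\varepsilon))$ modes invert a stable three-point stencil in operator norm. We determine the dependence on $n$, with sharp constants, for a fixed stable one-dimensional stencil as $n\to\infty$.

Under circular convolution the dependence is polynomial. With $L\sim c\sqrt n\log n$, the best error of one layer on the stencil $(b,a,b)$, $a>2|b|>0$, tends to
$$\frac{|b|}{a^2-4b^2}\exp\Big(-\pi^2c^2\sqrt{\tfrac{a-2b}{a+2b}}\Big).$$
We find the corresponding law for every stable block stencil and for linear networks of fixed depth with bounded layer norms. Nonlinear networks of fixed depth with bounded layerwise Lipschitz constants also need $n^{\Omega(1)}$ modes to reach small error on the stencil above. If the modes are instead mirrored about the origin, one layer has an all-or-nothing threshold at $\pi^{-2}\log n\log\log n$ modes, the same for every even stable stencil.

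## 1 Introduction

Neural operators learn the solution maps of partial differential equations (PDEs), and their cost depends on how compactly they represent integral kernels. Koren, Moschopoulos, Radinsky and Hazan [1] expand these kernels in the eigenvectors of the Hilbert matrix, the Universal Spectral Basis (USB). Their Theorem A.1 states that $\tilde O(\log(1/\varepsilon))$ modes approximate the inverse of a stable three-point stencil in operator norm.

Two features of the PDE setting need a closer look. First, the USB was designed for causal responses, whereas a Green's kernel has two sides. The proof in [1] treats one side and appeals to symmetry, which amounts to *mirroring* the modes. The layer described in [1] uses *circular* convolution, so the other side must be built from the last coordinates of the modes. Second, spectral filtering bounds control the $\ell_2$ error of a kernel, which can be $\sqrt n$ times smaller than its operator-norm error. Since the filter length $n$ is the grid size, both features affect how SFO scales.

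We fix a stable one-dimensional stencil, let $n\to\infty$, and prove the following.

1. **An exact law for circular layers.** At the scale $L\asymp\sqrt n\log n$, the optimal error converges to the norm of an explicit Hankel matrix. For linear networks with bounded layer norms, a fixed depth $T$ saves exactly a factor $\sqrt T$ in modes (Theorem 1).
2. **A polynomial lower bound for the nonlinear architecture.** It holds for noncausal Green's kernels, at fixed depth and under a bound on Lipschitz constants. It allows any width, coordinate inputs and normalization (Theorem 2).
3. **A sharp threshold for mirrored layers.** For even stencils, the optimal relative error of one layer falls from $1$ to $0$ at $\pi^{-2}\log n\log\log n$ modes. The upper bound covers stencils of any range with noncommuting blocks. The extension beyond three points is left unproved in [1] (Theorem 3).

## 2 Related Work

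**Spectral Filtering.** Hazan, Singh and Zhang [2] approximate geometric responses with ratio in $[0,1]$ by eigenvectors of a closely related Hankel matrix, using the eigenvalue bounds of [3]. The error decays exponentially in $L/\log n$, and recent work with the Hilbert matrix uses the same rate [4]. Converting it to operator norm gives $O(\log n\log(n/\varepsilon))$ modes. For a fixed stencil, Theorem 3 replaces the resulting $\log^2n$ by $\log n\log\log n$ and shows that this is optimal.

**Lower Bounds.** Ran-Milo, Assos and Hazan [5] bound the number of arbitrary filters needed for a family of delays by counting dimensions. Such an argument gives nothing for a single target. Our bounds concern one stencil and use the structure of the USB.

**The Hilbert Matrix.** Sawyer [6] found a tridiagonal matrix that commutes with the finite Hilbert matrix; see also [7]. It is our main tool. The logarithmic eigenvalue count above a fixed level goes back to Widom [8]. Lemma 1 gives the uniform form that we need.

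**Harmonic Analysis.** We use the Nehari–Page theorem [9] and the classical correspondence between translations and a singular inner function [10]. The mirrored upper bound combines Ingham's sinc products [11] with the wave-equation method for spectral multipliers [12].

## 3 Background

### 3.1 Stable Stencils

The symbol of a kernel $k$ is $\hat k(z)=\sum_jk_jz^j$, for $|z|=1$. A *stencil* is a finite sum $(Av)_i=\sum_jA_jv_{i-j}$ with $A_j\in\mathbb R^{d\times d}$. It is *stable* if its symbol is invertible on the circle. Then $A^{-1}$ is convolution with an exponentially decaying Green's kernel $G$, and $\hat G$ is rational.

We call $A$ *even* if $A_{-j}=A_j$, and *noncausal* if $G_j\ne0$ for some $j<0$. We write $A_n$ for the same stencil on the cycle $\mathbb Z_n$. Unmarked norms are $\ell_2$ norms or the induced operator norms.

### 3.2 SFO Layers

Let $\phi_1,\dots,\phi_n$ be orthonormal eigenvectors of $H_n=(1/(i+j+1))_{0\le i,j<n}$, in order of decreasing eigenvalue. The coefficients $\Theta_l$ below are arbitrary real matrices.

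**Circular layer.** This is the convolution $K$ on $\mathbb Z_n$ with kernel $k_j=\sum_{l\le L}\Theta_l\phi_l[j\bmod n]$. It is our reading of the discrete layer of [1] and its appendix on circular convolution.

**Mirrored layer.** This is the convolution on $\mathbb Z$ with kernel $k_j=\sum_{l\le L}\Theta_l\phi_l[|j|]$ for $|j|<n$, and $k_j=0$ otherwise.

**Networks.** A *linear SFO of depth $T$* is a product of $T$ maps $W_t+K_t$ of arbitrary widths. Here $K_t$ is a circular layer and $W_t$ is a matrix applied at every site. Its *gain* is $\prod_t(\|W_t\|+\|K_t\|)$.

A *nonlinear SFO* may also apply sitewise maps $v_i\mapsto\Psi_i(v_i)$ before, between and after these layers. Each multiplies the gain by $\max_i\mathrm{Lip}(\Psi_i)$. This covers the lifting, coordinate input, regularized layer normalization, residual MLP and projection of [1].

## 4 Results

### 4.1 Main Theorems

For a matrix function $F$ on the circle with Fourier coefficients $F_j$, let $\Gamma(F)=(F_{-1-i-j})_{i,j\ge0}$. For $x\ge0$ define
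$$I_x(z)=\exp\Big(-\frac x2\,\frac{1+z}{1-z}\Big),\qquad \mathcal E(x)=\|\Gamma(I_x\hat G)\|.$$

**Theorem 1 (Circular layers).** Fix a stable stencil, a depth $T\ge1$ and $c>0$. Let $L\sim c\sqrt n\log n$.

(a) Every sequence $M_n$ of depth-$T$ linear SFOs with bounded gain satisfies
$$\liminf_n\|A_n^{-1}-M_n\|\ge\mathcal E(2\pi^2c^2T).$$

(b) For every $\delta>0$, some such sequence, with bounded width and all $W_t=0$, satisfies
$$\limsup_n\|A_n^{-1}-M_n\|\le\mathcal E(2\pi^2c^2T)+\delta.$$

(c) The function $\mathcal E$ is continuous, nonincreasing, and tends to $0$. It is everywhere positive if $A$ is noncausal. For the scalar stencil $(b,a,b)$ with $a>2|b|>0$,
$$\mathcal E(x)=\frac{|b|}{a^2-4b^2}\exp\Big(-\frac x2\sqrt{\tfrac{a-2b}{a+2b}}\Big).$$

An optimal single circular layer has norm at most $2\|A^{-1}\|$. Its error therefore converges to $\mathcal E(2\pi^2c^2)$ with no restriction on the coefficients. For $(b,a,b)$ and a fixed error $0<\varepsilon<\mathcal E(0)$, the least number of modes is
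$$(1+o(1))\,\frac1\pi\Big(\frac{a+2b}{a-2b}\Big)^{1/4}\sqrt{n\log\frac{\mathcal E(0)}{\varepsilon}}\;\log n .$$

**Theorem 2 (Nonlinear networks).** Fix a stable stencil, $T\ge1$ and $\delta>0$, and put $\kappa=2^{-T-4}$. There is a finitely supported unit vector $v$ with the following property. If $\mathcal G_n$ are depth-$T$ nonlinear SFOs with $L\le n^\kappa$ and gain $o(n^\kappa)$, then for all large $n$ and every input $v_0$,
$$\|\mathcal G_n(v_0+v)-\mathcal G_n(v_0)-A_n^{-1}v\|\ge\mathcal E(0)-\delta .$$
In particular, the error on $v_0$ or on $v_0+v$ is at least $(\mathcal E(0)-\delta)/2$.

**Theorem 3 (Mirrored layers).** Fix an even stable stencil and $\delta>0$. Let $L_n(\varepsilon)$ be the least $L$ for which a mirrored layer $M$ has $\|A^{-1}-M\|\le\varepsilon\|A^{-1}\|$.

(a) If $L\le(\pi^{-2}-\delta)\log n\log\log n$, then $\min_M\|A^{-1}-M\|\to\|A^{-1}\|$.

(b) There is $C=C(A,\delta)$ such that, for all large $n$ and $1/n\le\varepsilon<1$,
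$$L_n(\varepsilon)\le(\pi^{-2}+\delta)\log n\log\log n+C\log n\log(2/\varepsilon).$$

(c) For $(b,a,b)$ with $a>2|b|>0$, uniformly in $1/n\le\varepsilon\le1/2$ for large $n$,
$$L_n(\varepsilon)\asymp\log n\,\big(\log\log n+\log(1/\varepsilon)\big).$$

### 4.2 Example

Discretizing $-u''+u=f$ with unit spacing gives $(Av)_i=3v_i-v_{i-1}-v_{i+1}$, with $\|A^{-1}\|=1$. The circular law is $\frac15\exp(-\sqrt5\,\pi^2c^2T)$. Thus a circular layer with $o(\sqrt n\log n)$ modes has limiting error at least 20%. A mirrored layer reaches any fixed error in $(0,1)$ with $(\pi^{-2}+o(1))\log n\log\log n$ modes, and no fewer.

### 4.3 Proof Idea

**Step 1: Replace the Hilbert matrix by a local operator.** The leading modes are the low-energy states of Sawyer's tridiagonal matrix.

**Step 2: The last coordinates govern circular layers.** There, Sawyer's matrix rescales to the Laguerre recurrence. The attainable limiting symbols lie in $I_x^{-1}H^\infty$, where $x=2\pi^2c^2$. Composition adds the parameters $x$, and best approximation becomes a Nehari problem.

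**Step 3: The first coordinates govern mirrored layers.** There, Sawyer's matrix generates a wave equation in $\log j$. A bounded layer gives a band-limited function that decays like $e^{-|s|/2}$ up to $|s|\asymp\log n$. This requires bandwidth about $\pi^{-1}\log\log n$, and each unit of bandwidth costs about $\pi^{-1}\log n$ modes.

## 5 Conclusion

For a stable three-point stencil and small fixed error, one Hilbert layer needs order $\sqrt n\log n$ modes when applied circularly, and order $\log n\log\log n$ when mirrored. Mirroring adds no parameters and can still be evaluated by a padded FFT.

Our results are asymptotic and worst-case, so they do not contradict the benchmark accuracy in [1]. As in Theorem A.1 of [1], the stencil is fixed. Stencils that change under mesh refinement, higher-dimensional grids, and deep networks with unrestricted gain are not covered.

## References

[1] N. Koren, R. Moschopoulos, K. Radinsky, E. Hazan. SFO: Learning PDE solution operators via Hilbert spectral basis. arXiv:2601.17090.

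[2] E. Hazan, K. Singh, C. Zhang. Learning linear dynamical systems via spectral filtering. NeurIPS, 2017.

[3] B. Beckermann, A. Townsend. On the singular values of matrices with displacement structure. SIAM J. Matrix Anal. Appl., 2017.

[4] L. Galanti, D. Shah, S. Fortgang, E. Hazan. Spectral distillation: From nonlinear dynamics to linear state-space models. arXiv:2608.05416.

[5] Y. Ran-Milo, A. Assos, E. Hazan. A memory efficient unified algorithm for online learning of linear dynamical systems. arXiv:2607.02050.

[6] W. W. Sawyer. On the matrix with elements $1/(r+s-1)$. Canad. Math. Bull. 17, 1974.

[7] F. A. Grünbaum. A remark on Hilbert's matrix. Linear Algebra Appl., 1982.

[8] H. Widom. Hankel matrices. Trans. Amer. Math. Soc., 1966.

[9] V. Peller. *Hankel Operators and Their Applications*, Chapter 2. Springer, 2003.

[10] D. Sarason. A remark on the Volterra operator. J. Math. Anal. Appl., 1965.

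[11] A. E. Ingham. A note on Fourier transforms. J. London Math. Soc., 1934.

[12] J. Cheeger, M. Gromov, M. Taylor. Finite propagation speed, kernel estimates for functions of the Laplace operator, and the geometry of complete Riemannian manifolds. J. Differential Geom., 1982.

## Appendix A. Theory: The Leading Modes

### A.1 Setup and Notation

Positive constants $C,c_0$ may change between lines. They do not depend on $n$ or on hidden widths. Let $V_L$ be the complex span of $\phi_1,\dots,\phi_L$, and let $\nabla f_j=f_j-f_{j-1}$.

**Scalar entries.** A *scalar entry* of a matrix kernel $k$ is a sequence $(u^*k_jw)_j$, with $u,w$ complex unit vectors. Its $\ell_2$ norm is at most the norm of the convolution. Conversely, a common $\ell_1$ bound on all scalar entries bounds $\|\hat k\|_\infty$. The scalar entries of a circular layer lie in $V_L$.

**Local limits.** Suppose convolutions on $\mathbb Z_n$ or $\mathbb Z$ have $d\times d$ kernels and bounded norms. Along a subsequence the kernels converge at each fixed offset $j\in\mathbb Z$. Testing on finitely supported vectors shows that the limiting convolution has norm at most the lower limit of the norms along that subsequence. The kernels of $A_n^{-1}$ are the periodizations of $G$, so their local limit is $G$.

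**Sawyer's matrix.** Put $\alpha_j=j^2(1-j^2/n^2)$ and $\nu_j=2j(j+1)/n^2$. For $0\le j<n$ define
$$(J_nf)_j=-\alpha_{j+1}\nabla f_{j+1}+\alpha_j\nabla f_j+\nu_jf_j .$$
Here $\alpha_0=\alpha_n=0$ and $0\le\nu_j\le2$, and
$$\langle f,J_nf\rangle=\sum_j\alpha_j|\nabla f_j|^2+\sum_j\nu_j|f_j|^2. \tag{1}$$
Sawyer [6] proved that $J_n$ commutes with $H_n$. By total positivity, $\phi_l$ has exactly $l-1$ sign changes [6]. By Sturm oscillation it therefore belongs to the $l$-th smallest eigenvalue of $J_n$.

For $n\ge2$, the positive vector with $f_0=1$ and $f_j/f_{j-1}=2j/(2j+1)$ satisfies
$$\frac{(J_nf)_j}{f_j}=\frac{j+2+n^{-2}(3j^3+8j^2+4j-2)}{2(2j+3)}\ge\frac14 .$$
Pairing with $\phi_1>0$ gives $J_n\succeq\frac14$. Set
$$D=(J_n-\tfrac14)^{1/2},\qquad D\phi_l=\tau_l\phi_l,\qquad N(\tau)=\#\{l:\tau_l\le\tau\}.$$

### A.2 Lemma 1: Bandwidth determines the number of modes

**Lemma 1.** For every $\delta>0$ and $1\le\tau\le n$,
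$$\Big|N(\tau)-\frac\tau\pi\log\frac n\tau\Big|\le\delta\tau\log\frac n\tau+C_\delta(\tau+\log n).$$

*Proof.* Fix a small $\eta>0$. The case $\tau\ge\eta^3n$ is trivial. Otherwise let $q_0=\lceil\tau/\eta^2\rceil$ and $q_{i+1}=\lceil(1+\eta)q_i\rceil$, stopping at the first $q_m\ge\eta n$. Then
$$m=(1+O(\eta))\eta^{-1}\log(n/\tau)+O_\eta(1).$$
Split the indices into a head $[0,q_0)$, blocks $[q_i,q_{i+1})$ and a tail $[q_m,n)$. By min–max, deleting the edges between pieces in (1) bounds $N$ above. Restricting to vectors that vanish on the head, on the tail and at every $q_i$ bounds $N$ below.

Block $i$ has length $\ell=(1+O(\eta))\eta q_i$, and on its edges $\alpha_j=(1+O(\eta))q_i^2$. The free and Dirichlet path Laplacians have eigenvalues $4\sin^2(\pi k/2\ell)$, for $0\le k<\ell$ and $1\le k<\ell$ respectively. Since $\tau/q_i\le\eta^2$, each block contributes $(1+O(\eta))\eta\tau/\pi+O(1)$ to either count.

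The head contributes at most $q_0$. On the tail, $\alpha_j\ge\eta(j-q_m)(n-j)$. The discrete Chebyshev form $\sum_ii(\ell-i)|\nabla f_i|^2$ on $\ell$ points has eigenvalues $k(k+1)$, $0\le k<\ell$. So the tail contributes $O_\eta(\tau)$. Sum the contributions and choose $\eta$ small in terms of $\delta$. ∎

## Appendix B. Theory: Circular Layers

### B.1 Setup and Notation

In B.1–B.4, let $L\sim c\sqrt n\log n$, $x=2\pi^2c^2$ and $B_n=J_n/(2n)$. Lemma 1 gives $\tau_L\sim\tau_{L+1}\sim2\pi c\sqrt n$. Hence the $L$-th and $(L+1)$-st eigenvalues of $B_n$ both tend to $x$.

For sequences $(g_m)_{m\ge0}$ define
$$(\mathcal Lg)_m=(2m+1)g_m-(m+1)g_{m+1}-mg_{m-1},\qquad (Rg)_j=g_{n-1-j}\quad(0\le j<n).$$
For $0\le m\le n$ we have $\alpha_{n-m}/(2n)=m(1-m/n)^2(1-m/2n)=m+O(m^2/n)$. Therefore
$$\|(B_nR-R\mathcal L)g\|\le \frac Cn\,\|((m+1)^2g_m)_m\|. \tag{2}$$

By Carleman's criterion, $\mathcal L$ is self-adjoint on $\{g\in\ell_2:\mathcal Lg\in\ell_2\}$. Let $\mathsf L_m$ be the Laguerre polynomials. The unitary map $g\mapsto\tilde g=\sum g_m\mathsf L_m$ onto $L^2((0,\infty),e^{-t}dt)$ turns $\mathcal L$ into multiplication by $t$. The Laguerre generating function gives
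$$\sum_mg_mz^m=\frac1{1-z}\int_0^\infty\tilde g(t)e^{-t/2}I_t(z)\,dt .$$
Thus multiplication by $I_y$ on $H^2$, denoted $S_y$, translates $\tilde g(t)e^{-t/2}$ to the right by $y$.

Let $F\in L^2$ have negative coefficients $g_m=F_{-1-m}$. Since $I_y$ has real Taylor coefficients, the negative coefficients of $I_yF$ form the sequence $S_y^*g$. Hence
$$I_yF\in H^2\iff S_y^*g=0\iff\operatorname{supp}\tilde g\subset[0,y]. \tag{3}$$
For bounded matrix functions we also have
$$\Gamma(I_yF)=\Gamma(F)S_y=S_y^*\Gamma(F), \tag{4}$$
$$\|\Gamma(F_1F_2)\|\le\|\Gamma(F_1)\|\|F_2\|_\infty+\|F_1\|_\infty\|\Gamma(F_2)\|. \tag{5}$$
For (5), identify $\Gamma(F)$ with $P_-FP_+$, where $P_\pm$ are the Riesz projections, and insert $P_++P_-$ between the factors. The Nehari–Page theorem [9] states that $\|\Gamma(F)\|=\min_{\Phi\in H^\infty}\|F-\Phi\|_\infty$.

### B.2 Lemma 2: The last coordinates have a Laguerre limit

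**Lemma 2.** In (i) and (ii), let $k=k^{(n)}\in V_L$ have bounded norm.

(i) If $k_{n-1-m}\to g_m$ for every $m$, then $S_x^*g=0$.

(ii) For fixed $\eta>0$, large $n$ and all $Z\ge1$, we have $\sum_{\eta n<j<n-Z}|\nabla^2k_j|\le CZ^{-1/2}$.

(iii) Let $F$ be a smooth scalar function on the circle with $I_yF\in H^\infty$ for some $0<y<x$. Then there are $k^{(n)}\in V_L$ with $\max_{z^n=1}|F(z)-\hat k^{(n)}(z)|\to0$.

*Proof.* (i) We have $\|B_n^pk\|\le C(x+o(1))^p$. Read from the last coordinate, the tridiagonal matrices $B_n$ converge entrywise to $\mathcal L$. Fatou's lemma gives $\|\mathcal L^pg\|\le Cx^p$ for all $p$. So $\tilde g$ is supported in $[0,x]$, and (3) applies.

(ii) For $2\le j<n$,
$$(J_nk)_{j-1}=-\alpha_j\nabla^2k_j-(\alpha_j-\alpha_{j-1})\nabla k_{j-1}+\nu_{j-1}k_{j-1}.$$
Since $\|J_nk\|\le Cn$ and $|\alpha_j-\alpha_{j-1}|\le2n$, we get $\|(\alpha_j\nabla^2k_j)_j\|\le Cn$. For $j\ge\eta n$ we have $\alpha_j\ge\eta^2n(n-j)$. Apply Cauchy–Schwarz.

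(iii) Put $f=(F_j)_{0\le j<n}$ and $g_m=F_{-1-m}$. The vector $f+Rg$ is within $o(1)$ in $\ell_1$ of the periodization of $(F_j)$. Let $Q$ project onto $V_L^\perp$. It suffices to show $\|Q(f+Rg)\|=O(1/n)$, since the $\ell_1$ norm is then $O(n^{-1/2})$.

Fix $y<y'<x$. For large $n$, $B_n\succeq y'$ on $V_L^\perp$. Row $j$ of $B_n$ has entries $O((j+1)^2/n)$, so $\|Qf\|\le\|B_nf\|/y'=O(1/n)$.

The sequence $g$ decays faster than every power. The classical bound $|\partial_t^i\mathsf L_m(t)|\le\binom mi e^{t/2}$ shows that $\tilde g$ is smooth on $[0,\infty)$. By (3), it is supported in $[0,y]$. So $t^p\tilde g$ has $C^4$ norm $O((1+p)^4y^p)$. Laguerre's operator $-t\partial_t^2-(1-t)\partial_t$ multiplies the $m$-th coefficient of such a function by $m$. Applying it twice gives
$$\|((m+1)^2(\mathcal L^pg)_m)_m\|\le C(1+p)^4y^p .$$
Finally, telescoping gives
$$QRg=\sum_{p\ge0}B_n^{-p-1}Q\,(B_nR-R\mathcal L)\,\mathcal L^pg,$$
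because the remainder after $p$ terms has norm at most $(y/y')^p\|g\|$. By (2), the sum is $O(1/n)$. ∎

### B.3 Lemma 3: Bounded layers are almost analytic after multiplication by $I_x$

Local limits need not respect products, because mass can travel around the cycle. The next lemma controls this uniformly in the width.

**Lemma 3.** Fix $0<\eta\le1/4$. Let $k=k^{(n)}$ be the kernel of $W+K$, with $\|W\|+\|K\|$ bounded. Let $h$ be its cyclic second difference $\nabla^2k$, restricted to offsets $|j|\le\eta n$ and viewed on $\mathbb Z$. Then
$$\max_{z^n=1}\|\hat h(z)-(1-z)^2\hat k(z)\|\to0,\qquad\|\hat h\|_\infty\le C,\qquad\|\Gamma(I_x\hat h)\|\to0 .$$

*Proof.* The matrix $W$ affects only offsets $0,1,2$. The first claim is Lemma 2(ii), with $Z=\eta n$, applied to the scalar entries of $K$.

Every point of the circle is within angle $\pi/n$ of an $n$-th root of unity. Bernstein's inequality gives $\|\hat h\|_\infty\le C+\pi\eta\|\hat h\|_\infty$, which proves the second claim.

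Let $\Pi_Z$ project onto the first $Z$ block coordinates. The rows and columns of $\Gamma(\hat h)$ with index at least $Z$ involve only offsets below $-Z$. By Lemma 2(ii), that part of $\hat h$ has supremum norm $O(Z^{-1/2})$. Using both identities in (4),
$$\|\Gamma(I_x\hat h)\|\le\|\Pi_Z\Gamma(I_x\hat h)\Pi_Z\|+CZ^{-1/2}.$$
It remains to show that each fixed block of $\Gamma(I_x\hat h)$ tends to zero.

Suppose not, and choose scalar entries that witness the failure. Pass to a subsequence along which their last coordinates converge to some $g$, as in Lemma 2(i). The corresponding sequences $(h_{-1-m})_m$ converge weakly in $\ell_2$ to $(g_m-2g_{m+1}+g_{m+2})_m$. The operator $S_x^*$ annihilates $g$ and commutes with the backward shift, so it annihilates this limit. This contradicts the choice of entries. ∎

### B.4 Proof of Theorem 1

**Part (c).** The matrix $\Gamma(\hat G)$ is compact. The left translations $S_y^*$ form a strongly continuous contraction semigroup that tends strongly to zero. By (4), $\mathcal E$ is continuous, nonincreasing, and tends to zero.

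If $\mathcal E(y)=0$, then $I_y\hat G\in H^\infty$. Since $I_y$ has no zeros, the rational function $\hat G$ has no pole in the disc. Hence $G_j=0$ for all $j<0$.

For $(b,a,b)$ we have $G_j=r^{|j|}/\sqrt{a^2-4b^2}$, where $br^2+ar+b=0$ and $|r|<1$. So $\Gamma(I_y\hat G)$ is the rank-one matrix with entries $I_y(r)r^{i+j+1}/\sqrt{a^2-4b^2}$. The formula follows from
$$\frac{|r|}{1-r^2}=\frac{|b|}{\sqrt{a^2-4b^2}},\qquad\frac{1+r}{1-r}=\sqrt{\frac{a-2b}{a+2b}}.$$

**Part (a).** Rescale the layers, without changing their product, so that each has bounded gain. Pass to a subsequence that realizes the lower limit and along which $M_n$ has a local limit $k^\infty$.

Apply Lemma 3 to each layer with $\eta=1/(4T)$, and put $\Phi_n=\hat h_T\cdots\hat h_1$. These trigonometric polynomials are uniformly bounded and have degree at most $n/4$. On the $n$-th roots of unity they agree, up to $o(1)$, with $(1-z)^{2T}$ times the symbol of $M_n$. There is no aliasing at fixed offsets, so $\Phi_n\to(1-z)^{2T}\hat k^\infty$ weakly in $L^2$.

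By (5), $\|\Gamma(I_{Tx}\Phi_n)\|\to0$. Therefore $(1-z)^{2T}I_{Tx}\hat k^\infty\in H^2$. If $F\in L^2$ and $(1-z)F\in H^2$, then the negative coefficients of $F$ are all equal, hence zero. It follows that $I_{Tx}\hat k^\infty\in H^\infty$, and
$$\liminf_n\|A_n^{-1}-M_n\|\ge\|\hat G-\hat k^\infty\|_\infty\ge\|\Gamma(I_{Tx}\hat G)\|.$$

**Part (b).** Fix $0<y<x$. By the Nehari–Page theorem there is $F$ with $I_{Ty}F\in H^\infty$ and $\|\hat G-F\|_\infty=\mathcal E(Ty)$. We replace $F$ by a finite sum of $T$-th powers of symbols covered by Lemma 2(iii).

For $z=e^{i\omega}$ put $\xi=\frac12\cot(\omega/2)$, so that $I_t=e^{-it\xi}$. By the *spectrum* of a bounded function of $\xi$ we mean the support of its distributional expansion in the functions $e^{-it\xi}$. By Paley–Wiener, $I_t\Phi\in H^\infty$ exactly when the bounded function $\Phi$ has spectrum in $[-t,\infty)$.

Choose a Schwartz function $w$ with $0\le w\le1=w(0)$ and spectrum in $[-1,1]$. Take $\eta>0$ with $y+2\eta<x$. Let $F_1$ be the convolution of $F$ with $w(\xi/\eta)$, normalized to have integral one. Put $G_*=\hat G(1)$ and
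$$F_2=G_*+w(\eta\xi)^{T+1}(F_1-G_*).$$
As a function of $\xi$, $\hat G$ is uniformly continuous and tends to $G_*$ at infinity. Moreover,
$$\hat G-F_2=w(\eta\xi)^{T+1}(\hat G-F_1)+\big(1-w(\eta\xi)^{T+1}\big)(\hat G-G_*).$$
Hence $\|\hat G-F_2\|_\infty\le\mathcal E(Ty)+o(1)$ as $\eta\to0$.

The function $w(\eta\xi)(F_1-G_*)$ is Schwartz with compact spectrum in $[-Ty-\eta,\infty)$. Write it as $\int f(t)e^{-it\xi}dt$. Then
$$F_2=G_*+\int f(t)\,(\psi_t)^T\,dt,\qquad\psi_t(\xi)=w(\eta\xi)e^{-it\xi/T}.$$
Each scalar function $\psi_t$ that occurs here is smooth on the circle and has spectrum in $[-y-2\eta,\infty)$. So does the constant $1$. Since $t\mapsto\psi_t$ is continuous in supremum norm, a finite Riemann sum approximates $F_2$ uniformly.

Give each term of this sum its own group of channels, and realize its $T$ factors by Lemma 2(iii). The first layer copies the input to each group. The last applies the matrix coefficients and sums. Represent complex channels by pairs of real ones and output the real part, which does not increase the error. The width and gain are bounded in $n$. Taking $y$ close to $x$, $\eta$ small and the sum fine proves (b). ∎

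### B.5 Lemma 4: Few modes move localized signals in one direction

**Lemma 4.** Let $K$ be a circular layer with $L\le n^\kappa$ and $n$ large. Let $v$ be supported in $[0,\ell)$. Put $q=\lceil\ell n^{2\kappa}\rceil$ and $Z=\lceil q^2n^{4\kappa}\rceil$, and suppose $\ell'=\ell+q+Z\le\sqrt n$. Then the part of $Kv$ outside $[0,\ell')$ has norm at most $Cn^{-\kappa}\|K\|\|v\|$.

*Proof.* Normalize $\|K\|=\|v\|=1$. Lemma 1 gives $\tau_L\le n^\kappa$. Since $1/\alpha_j=j^{-2}+(n^2-j^2)^{-1}$, we have $\sum_{Z\le j<n}1/\alpha_j\le C/Z$. By (1) and Cauchy–Schwarz, every scalar entry of the kernel $k$ satisfies
$$\sum_{Z\le j<n}|\nabla k_j|\le Cn^\kappa Z^{-1/2}\le Cn^{-\kappa}/q. \tag{6}$$
Let $\mu_j=1/q$ and $p_j=1-(j+1)/q$ for $0\le j<q$, both zero elsewhere. Then $v=\mu*v+\nabla(p*v)$, so
$$Kv=K(\mu*v)+(\nabla k)*p*v.$$
The first term has norm at most $\|\mu\|\|v\|_1\le\sqrt{\ell/q}\le n^{-\kappa}$. In the second, offsets $[0,Z)$ of $\nabla k$ give a vector supported in $[0,\ell')$. The remaining offsets contribute $O(n^{-\kappa})$, by (6) and $\|p\|_1\le q$. ∎

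**Proof of Theorem 2.** Choose $\ell_0$ and a real unit vector $v$ supported in $[0,\ell_0)$ with $\|\Pi_{\ell_0}\Gamma(\hat G)v\|>\mathcal E(0)-\delta/2$. This quantity is the norm of $G*v$ on the sites $[-\ell_0,-1]$.

Follow the difference between the computations on $v_0+v$ and $v_0$. On any set of sites, a sitewise map multiplies its norm by at most the Lipschitz constant. At a linear layer, apply Lemma 4 to the part in $[0,\ell_t)$ and the operator-norm bound to the rest.

The lengths satisfy $\ell_{t+1}\le C\ell_t^2n^{8\kappa}$. Hence $\ell_T=O(n^{8\kappa(2^T-1)})=o(\sqrt n)$, and Lemma 4 applies at every step. Outside $[0,\ell_T)$, the output difference has norm $O(n^{-\kappa})$ times the gain, which is $o(1)$ uniformly in $v_0$. Compare it with $A_n^{-1}v$ on $[-\ell_0,-1]$. ∎

## Appendix C. Theory: Mirrored Layers

### C.1 Lemma 5: Bounded layers vanish below the threshold

**Lemma 5.** Let $k^{(n)}\in V_L$ have mirrored convolutions of bounded norm. If $\tau_L-\pi^{-1}\log\log n\to-\infty$, then $k^{(n)}_j\to0$ for every fixed $j$.

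*Proof.* **An explicit wave.** Let $J$ be the entrywise limit of $J_n$. On generating functions it acts as $-(1-z)\,\partial_z\,z\,\partial_z\,(1-z)$. Put $w=(1+z)/(1-z)$. If $u=U(w)/(1-z)$, then $Ju=-((w^2-1)U')'/(1-z)$.

Direct differentiation shows that Mehler's kernel $U=(w+\cosh s)^{-1/2}$ satisfies $U_{ss}=((w^2-1)U_w)_w+U/4$. So does $-2U_s$. Therefore the coefficient sequence $u(s)$ of
$$u_s(z)=\frac{\sinh s}{(1-z)(w+\cosh s)^{3/2}}=\frac{\sinh s}{(1+\cosh s)^{3/2}}\,\frac{(1-z)^{1/2}}{(1-\rho z)^{3/2}},\qquad\rho=\tanh^2\frac s2,$$
satisfies $u''=-(J-\frac14)u$ and $u(0)=0$. We have $1-\rho\ge e^{-|s|}$, and $|1-z|\le2|1-\rho z|$ on the circle. Thus
$$\|u_s\|_{L^1}\le C(1+|s|)e^{-|s|/2}. \tag{7}$$

**Passing to finite $n$.** The coefficients of $(1-z)^{p+1/2}$ are $O((j+1)^{-3/2-p})$. Those of $(1-\rho z)^{-3/2}$, summed against $(j+1)^4$, give $O(e^{C|s|})$. Hence
$$|\nabla^pu(s)_j|\le Ce^{C|s|}(j+1)^{-3/2-p},\qquad p=0,1,2.$$
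Let $y(s)$ consist of the first $n$ coordinates of $u(s)$. Coordinate $j$ of $y''+D^2y$ equals
$$n^{-2}\big[(j+1)^4\nabla u_{j+1}-j^4\nabla u_j+2j(j+1)u_j\big]=O\big(e^{C|s|}n^{-2}(j+1)^{1/2}\big).$$
This residual has norm $O(e^{C|s|}/n)$. Using the bilinear pairing, define
$$F_n(s)=\big\langle k^{(n)},D^{-1}\sin(sD)\,y'(0)\big\rangle .$$
The function $F_n$ is entire. Duhamel's formula and $k^{(n)}\in V_L$ give, respectively,
$$|F_n(s)-\langle k^{(n)},u(s)\rangle|\le\frac{Ce^{C|s|}}n\quad(s\in\mathbb R),\qquad|F_n(s)|\le C|s|e^{\tau_L|\operatorname{Im}s|}\quad(s\in\mathbb C). \tag{8}$$

**The logarithmic integral.** The pairing $\langle k^{(n)},u(s)\rangle$ is the integral of the bounded mirrored symbol against $\overline{u_s}$. By (7) and (8),
$$|F_n(s)|\le C(1+|s|)e^{-|s|/2}\qquad\text{for real }|s|\le s_n:=c_0\log n .$$
The function $F_n(s)e^{i\tau_Ls}/(s+i)$ is analytic and bounded by $C$ in the upper half-plane. For real $\sigma$, Poisson's inequality gives
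$$\log|F_n(\sigma+i)|\le\tau_L+C(1+|\sigma|)-\frac1{2\pi}\int_{-s_n}^{s_n}\frac{|s|\,ds}{1+(s-\sigma)^2}\le\tau_L-\frac{\log s_n}\pi+C(1+|\sigma|).$$
For the last step, when $|\sigma|\le s_n/2$, restrict to $|s-\sigma|\le s_n/2$ and use $|s|\ge|s-\sigma|-|\sigma|$. Otherwise $C|\sigma|$ absorbs $\log s_n$.

Shifting the contour to $\operatorname{Im}s=1$ now shows that $\int_{\mathbb R}F_n(s)e^{-(s-t)^2}ds\to0$ for every real $t$. Let $k^\infty$ be any weak $\ell_2$ limit point of $k^{(n)}$. By (8) and dominated convergence, the continuous integrable function $\langle k^\infty,u(s)\rangle$ has zero Gaussian convolution. It therefore vanishes.

Differentiating in $\rho$ at $0$ shows that $k^\infty$ is orthogonal to every $z^j(1-z)^{1/2}$. These span a dense subspace of $H^2$, because $(1-z)^{1/2}$ is outer. Hence $k^\infty=0$. ∎

### C.2 Lemma 6: A tapered projection attains the threshold

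**Lemma 6.** Let $f$ consist of the first $n$ terms of a fixed exponentially decaying sequence, and fix $\beta>1/\pi$. There is $t_n=(\beta+o(1))\log\log n$ such that, for all large $n$ and all $\sigma\ge1$, some $k\in V_{N(t_n+\sigma)}$ satisfies $\|f-k\|_1\le Ce^{-c_0\sigma}$.

*Proof.* Write $\|f\|_{(q)}=\|((j+1)^qf_j)_j\|$. Fix $\frac12<\gamma<\gamma'<\gamma''<\pi\beta/2$.

**Propagation.** Let $u(s)=\cos(sD)f$. Given $q>\gamma$, put $w_j=(j+j_0)^q$. For $j_0$ large in terms of $q$,
$$\sqrt{\alpha_j}\,\frac{w_j^2-w_{j-1}^2}{w_jw_{j-1}}\le2j\sinh\frac q{j+j_0-1}\le2q+1 .$$
The energy $E=\sum_jw_j^2(\dot u_j^2+u_j^2+\alpha_j(\nabla u_j)^2)$ satisfies
$$\tfrac12\dot E=-\sum_j(w_j^2-w_{j-1}^2)\,\alpha_j\nabla u_j\,\dot u_{j-1}+\sum_jw_j^2(\tfrac54-\nu_j)u_j\dot u_j .$$
So $|\dot E|\le(2q+3)E$, and $\|u(s)\|_{(q)}\le C_qe^{(q+3/2)|s|}$. Take $q$ large and interpolate with $\|u(s)\|\le\|f\|$ by Hölder's inequality. This gives
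$$\|\cos(sD)f\|_{(\gamma)}\le C\min(e^{\gamma'|s|},n^\gamma). \tag{9}$$

**The taper.** Let $m=\lceil\log n\log\log n\rceil$ and $X=\sum_{i\le m}\beta U_i/i$, where the $U_i$ are independent and uniform on $[-1,1]$. Then $|X|\le t_n:=\beta(1+\log m)$. The characteristic function of $X$ is $P(s)=\prod_{i\le m}\operatorname{sinc}(\beta s/i)$, where $\operatorname{sinc}u=\sin u/u$. We claim that
$$\int_{\mathbb R}|P(s)|\min(e^{\gamma'|s|},n^\gamma)\,ds\le C. \tag{10}$$
The classical integral $\int_0^\infty u^{-2}\log|\operatorname{sinc}u|\,du=-\pi/2$ allows us to choose a small $\eta>0$ with
$$\int_\eta^{1/\eta}\max\big(\log|\operatorname{sinc}(\beta/v)|,-1/\eta\big)\,dv<-\gamma''.$$
Keep only the factors with $\eta s\le i\le s/\eta$ and use Riemann sums of mesh $1/s$. This gives $|P(s)|\le Ce^{-\gamma''s}$ for $0\le s\le\eta m$.

For $s\ge\eta m$, keep the first $m'=\lfloor\beta\eta m/e\rfloor$ factors. Then $|P(s)|\le(\eta m/(es))^{m'}$. The integral of this bound over $s\ge\eta m$ is $O(e^{-m'})=o(n^{-\gamma})$, which proves (10).

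**The approximant.** Let $k=\chi(D)f$, where
$$\chi(t)=\Pr(|t+X|\le\sigma)=\int_{\mathbb R}\frac{\sin\sigma s}{\pi s}P(s)\cos(st)\,ds .$$
Since $\chi$ vanishes beyond $t_n+\sigma$, we have $k\in V_{N(t_n+\sigma)}$. By (9) and (10), $\|k\|_{(\gamma)}\le C\sigma$.

The matrix $J_n$ is tridiagonal with entries $O((j+1)^2)$ in row $j$. Hence $|(J_n^pf)_j|\le C^{p+1}(j+p+1)^{2p}e^{-c_0j}$, and $\|J_n^pf\|\le(Cp)^{2p}$ for $p\ge1$. Choosing $p$ to be a small multiple of $\sigma$ gives $\|\mathbf 1_{D>\sigma/2}f\|\le Ce^{-c_0\sigma}$. On $[0,\sigma/2]$, Hoeffding's inequality gives $1-\chi\le2e^{-c_0\sigma^2}$. Thus $\|f-k\|\le Ce^{-c_0\sigma}$.

Finally, choose $\theta<1$ with $\theta\gamma>1/2$. Cauchy–Schwarz and Hölder give
$$\|f-k\|_1\le C\|f-k\|_{(\theta\gamma)}\le C\|f-k\|^{1-\theta}\|f-k\|_{(\gamma)}^\theta\le Ce^{-c_0\sigma}.\qquad∎$$

### C.3 Proof of Theorem 3

**Part (a).** Lemma 1 gives $\tau_L\le(\pi^{-1}-\delta)\log\log n$ for large $n$. Optimal layers have norm at most $2\|A^{-1}\|$. By Lemma 5, applied entrywise, their local limit is zero. So the lower limit of the error is at least $\|A^{-1}\|$. The zero layer attains this value.

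**Part (b).** Apply Lemma 6 to each entry of $(G_j)_{0\le j<n}$, with $\sigma=C\log(2/\varepsilon)$, and mirror the result. The $\ell_1$ error bounds the operator-norm error. Offsets $|j|\ge n$ contribute $O(e^{-c_0n})=o(\varepsilon)$. By Lemma 1, the number of modes is at most $(\pi^{-1}+o(1))(t_n+\sigma)\log n$. Choose $\beta$ close to $1/\pi$.

**Part (c).** The upper bound is (b). For the lower bound, take a layer with relative error at most $\varepsilon\le1/2$. Lemma 5 forces $\tau_L\ge(2\pi)^{-1}\log\log n$ for large $n$.

Form $F_n$ as in the proof of that lemma. The estimates (8) hold for every $L$. Write $G_j=G_0r^{|j|}$ and put $w=(1+r)/(1-r)$, which is positive and different from $1$. Since $1/n\le\varepsilon$, we have $F_n(s)=G_0u_s(r)+O(\varepsilon)$ on $[-1,1]$. Thus the entire function
$$\Phi(s)=F_n(s)^2(w+\cosh s)^3-\frac{G_0^2\sinh^2s}{(1-r)^2}$$
is $O(\varepsilon)$ on $[-1,1]$.

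Fix $s_0\in\mathbb C$ with $\cosh s_0=-w$. Then $\Phi(s_0)=-G_0^2(w^2-1)/(1-r)^2$ is a nonzero constant. On a fixed disc containing $s_0$ and $[-1,1]$ in its interior, (8) gives $|\Phi|\le Ce^{C\tau_L}$. Apply the two-constants theorem on this disc slit along $[-1,1]$. It yields $1\le C\varepsilon^{c_0}e^{C\tau_L}$, so $\tau_L\ge c_0\log(1/\varepsilon)-C$.

Together the two bounds give $\tau_L\ge\tau:=c_0(\log\log n+\log(1/\varepsilon))$. By Lemma 1, $L\ge N(\tau)\ge c_0\tau\log n$. ∎
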